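# SEMI-RECURSIVE REGRESSION WITH SWITCHED NONNEGATIVE KERNELS: THREE STATES ARE NECESSARY AND SUFFICIENT FOR THE LINEAR MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-recursive kernel regression estimator is a ratio of two running averages with nonnegative weights. We determine how far it can be improved when its kernel is selected by an $m$-state machine that reads only the covariates and may be randomized and time-dependent. The criterion is the maximal mean squared error at a point of $\mathbb R^d$, for a second-order smooth regression function and a design density that is positive and $\alpha$-Hölder there, $0<\alpha\le1$. With one state, the best rate over all stepsizes, bandwidths and nonnegative kernels is $n^{-(2+2\alpha)/(d+2+2\alpha)}$. Two states give the optimal rate $n^{-4/(d+4)}$, but cannot give the constant of local linear regression. When the final sample size is known, three states give that constant, which is the best possible among estimators linear in the responses. These thresholds are the same in every dimension. When the final sample size is unknown, three states remove the design term from the asymptotic bias and leave the asymptotic variance unchanged.

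2010 *Mathematics Subject Classification.* 62G08, 62L20, 62C20, 60J10.

*Key words and phrases.* Nonparametric regression; Stochastic approximation algorithm; Design bias; Finite memory; Minimax risk.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$. Given a measurable function $\varphi$ and a point $x$, the quantity to be estimated is
$$r_\varphi(x)=\mathbb E[\varphi(Y)\mid X=x].$$

Slaoui (2016) [14] estimated a regression function by dividing one stochastic approximation algorithm by another, the second being the density estimator of Mokkadem *et al.* (2009) [11]. Slama, Slaoui and Fathallah (2022) [13] treated general $d$ and $\varphi$. Starting from zero, their algorithm is
$$a_{\varphi_k}=(1-\beta_k)a_{\varphi_{k-1}}+\beta_kW_k\varphi(Y_k),\qquad f_k=(1-\gamma_k)f_{k-1}+\gamma_kW_k,\qquad r_{\varphi_n}(x)=\frac{a_{\varphi_n}}{f_n},\tag{1}$$
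where $W_k=h_k^{-d}K((x-X_k)/h_k)$, $K\ge0$, and the ratio is set to $0$ if $f_n=0$. For twice differentiable $f$, they obtained its bias, variance and limit law, and discussed the choice of $(\beta_k)$, $(\gamma_k)$ and $(h_k)$. The estimator stores only two numbers at each point, and its weights are nonnegative. However, its bias contains the design term $\nabla r_\varphi\cdot\nabla f/f$.

The standard ways of removing this term give up at least one of those two advantages. Fan (1993) [5] and Fan *et al.* (1997) [6] proved that the local linear estimator is asymptotically minimax among linear estimators. Its weights can be negative. Its online versions, such as those of Gu and Lafferty (2012) [7] and Yang and Yao (2023) [17], keep the normal equations, which contain $(d+1)(d+4)/2$ running sums in dimension $d$. The re-weighted Nadaraya–Watson estimator of Hall and Presnell (1999) [8], Hall *et al.* (1999) [9] and Cai (2001) [3] has nonnegative weights and the local linear bias. Its weights, however, solve an equation involving all the observations in the window. The memory needed to store a whole curve is a separate question, studied by Quan and Lin (2022) [12].

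We ask how much must be added to (1) to reach the accuracy of these estimators. We keep the two recursions and let a machine with states $0,\dots,m-1$ select the kernel:
$$W_k=w_k(S_k,X_k)\ge0,\qquad S_{k+1}=\tau_k(S_k,X_k,\zeta_k),\qquad S_1=0.\tag{2}$$
Here the $\zeta_k$ are independent uniform variables, independent of the data. Like the stepsizes, the functions $w_k$ and $\tau_k$ may depend on time. The machine reads neither the responses nor the two averages, since a real number could conceal any amount of memory.

**Particular cases:**

1. For $m=1$, we recover the estimator of [13] and the Nadaraya–Watson estimator.
2. For $m=2$, one bit is stored besides the two averages.
3. For any $m$, if $\beta_k=\gamma_k$, $f_n>0$ and $\varphi(y)=\mathbf 1_{\{y\le t\}}$, the estimate is a distribution function of $t$.

Removing the design bias amounts to satisfying $d$ unknown linear constraints with increasing precision. One might therefore expect the required memory to grow with $d$ or with $n$. We prove that, over the class defined in Section 2, two states give the optimal rate, while three are necessary and sufficient for the linear minimax constant.

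Time-dependent finite memory was studied by Cover (1969) [4] and Koplowitz (1975) [10], who showed that three states suffice to test two hypotheses consistently. See Berg *et al.* (2023) [1] for a survey and Wu *et al.* (2026) [16] for mean estimation. Our three-state test adapts the run tests of [4, 10]. The weak sensitivity of a two-state machine to its input law is known from the coin problem; see Brody and Verbin (2010) [2] and Steinberger (2013) [15]. Tilting the weights to balance the design goes back to [8, 9].

To our knowledge, the two main steps are new in this setting. The first balances the design without computing the right tilt, by making the expected imbalance the integral of a gradient. The second is a weighted coupling inequality for two-state chains, which yields the lower bound for arbitrary nonnegative kernels and an arbitrary random denominator.

## 2. Assumptions and Notations

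Fix $x\in\mathbb R^d$, $\alpha\in(0,1]$ and positive constants $B$, $L$, $\sigma$ and $\underline f\le\overline f$. Let $\mathcal B$ be the ball with centre $x$ and volume $1/\underline f$, and write $\sigma_\varphi^2(y)=Var[\varphi(Y)\mid X=y]$.

**Assumptions:**

$(A_1)$ $K$ is a bounded radial probability density on $\mathbb R^d$ that vanishes outside the unit ball.

$(A_2)$ $\underline f\le f(x)\le\overline f$, and $|f(y)-f(x)|\le B|y-x|^\alpha$ for $y\in\mathcal B$.

$(A_3)$ $|r_\varphi(x)|\le B$, $|\nabla r_\varphi(x)|\le B$ and, for $y\in\mathcal B$,
$$|r_\varphi(y)-r_\varphi(x)-\nabla r_\varphi(x)\cdot(y-x)|\le L|y-x|^2,\qquad\sigma^2_\varphi(y)\le\sigma^2.$$

Assumption $(A_1)$ concerns only our constructions. Let $\mathcal P$ be the class of all laws of the pair $(X,\varphi(Y))$ that satisfy $(A_2)$ and $(A_3)$. The upper bounds hold for every $\varphi$. The lower bounds use Gaussian responses, so in the minimax statements we take $\varphi(y)=y$.

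**Definition 2.1.** An *$m$-state estimator* is given by (1) and (2), with nonrandom stepsizes in $[0,1]$ and measurable $w_k$, $\tau_k$. All of these may depend on $x$, on the constants of $\mathcal P$ and on the final sample size $n$. We set
$$\mathcal R_n(m)=\inf_{m\text{-state estimators}}\ \sup_{\mathcal P}\ \mathbb E\big[(r_{\varphi_n}(x)-r_\varphi(x))^2\big].$$
A *linear estimator* has the form $\sum_{k\le n}l_k\varphi(Y_k)$, where the $l_k$ are real measurable functions of $(X_i,\zeta_i)_{i\le n}$. Every $m$-state estimator is linear.

With $v_d$ the volume of the unit ball, we write
$$\mu(K)=\int|u|^2K(u)\,du,\qquad R(K)=\int K^2(u)\,du,\qquad k_d=\frac{d+2}{2v_d},\qquad K_E(u)=k_d(1-|u|^2)_+,$$
$$h_n^*=\left(\frac{(d+4)\,k_d\,\sigma^2}{d\,L^2\,\underline f\,n}\right)^{\frac1{d+4}},\qquad\mathcal R_n^*=\frac d{d+4}\,L^2\,(h_n^*)^4.$$

## 3. Main results of $r_{\varphi_n}$

We first recall the benchmark. It is due to [5, 6], and we include the short proof for our class.

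**Proposition 3.1.** *For large $n$, every linear estimator has maximal risk at least $\mathcal R_n^*$ over $\mathcal P$.*

Our main result compares $\mathcal R_n(m)$ with this benchmark for every $m$.

**Theorem 3.1.** *(Minimax risk with $m$ states) Let $d\ge1$ and $\alpha\in(0,1]$.*

1. ***For the case $m=1$:***
$$\mathcal R_n(1)\asymp n^{-\frac{2+2\alpha}{d+2+2\alpha}}.$$
2. ***For the case $m=2$:***
$$1<\liminf_{n\to\infty}\frac{\mathcal R_n(2)}{\mathcal R_n^*}\le\limsup_{n\to\infty}\frac{\mathcal R_n(2)}{\mathcal R_n^*}<\infty.$$
3. ***For the case $m\ge3$:***
$$\lim_{n\to\infty}\frac{\mathcal R_n(m)}{\mathcal R_n^*}=1.$$

Thus, when $\alpha<1$, no nonrandom tuning of the estimator of [13] gives the optimal rate. When $\alpha=1$, none gives the optimal constant.

*Remark 3.1.* The lower bounds assume neither regular variation nor $\beta_k=\gamma_k$. They remain true if the denominator $f_n$ is replaced by any nonnegative function of all the covariates. The upper bounds are attained with $\beta_k=\gamma_k=1/k$.

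## 4. Optimal choice of the switching rule

The machine repeats a *cycle*, during which the bandwidth $h$ is fixed and small. Put $U_k=(X_k-x)/h$ and
$$\ell=\sqrt{\ln(1/h)},\qquad\delta=h^{\frac1{2d}},\qquad\mathcal Z=\{z\in\delta\mathbb Z^d:|z|\le\ell\},\qquad T=\lceil e^{2\ell}h^{-d}\rceil,\qquad T^*=h^{-d-\frac14},$$
$$K_z(u)=K(u)e^{z\cdot u},\qquad\Lambda(z)=\int K_z(u)\,du.$$
Let $\lambda=1$ if $m=2$ and $\lambda=\ell$ if $m=3$. A *slot* with kernel $\widetilde K$ consists of $T$ consecutive observations. Using $\zeta_k$, each of them raises an alarm with probability $\lambda h^{-d}\widetilde K(U_k)/T$. For the kernels below, this number is at most $1$ when $h$ is small. A slot without an alarm is *quiet*.

A cycle visits the points $z\in\mathcal Z$ in a fixed order. For each $z$, it first runs a test with verdict $I_z\in\{0,1\}$.

1. **For the case $m=2$:** The test is one slot with kernel $K_z$, and $I_z=1$ if and only if the slot is quiet. The state records whether an alarm has occurred. We set $\nu(z)=e^{-|z|}$.

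2. **For the case $m=3$:** Put $\epsilon=\ell^{-1/4}$, $J=\lceil\exp(\ell^{3/2})\rceil$ and $\Lambda_*=\Lambda(\epsilon,0,\dots,0)$. The verdict starts at $0$ and is revised in $J$ rounds of two slots each.
   - The first slot has kernel $K_z$. If it is quiet, the verdict is set to $1$.
   - The second slot has kernel $\Lambda_*K$. If it is quiet, the verdict is set to $0$.

   In each slot, alarms matter for only one of the two current verdicts, so three states suffice. We set $\nu(z)=1$ if $|z|\le\epsilon+\epsilon^2$ and $\nu(z)=\ell^{-2d}$ otherwise.

During the test, $W_k=0$. The machine then holds the verdict for $T_z=\lceil T^*\nu(z)\rceil$ observations, which receive the weights
$$W_k=I_z\,\frac{T^*}{T_z}\,h^{-d}K_z(U_k).$$
The current $z$ and the position within the cycle depend on $k$ alone, so they are the same for all points $x$.

Let $\mathcal T$ be the length of a cycle. The next proposition shows that, on average, a cycle acts as a kernel that is balanced for the unknown design.

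**Proposition 4.1.** *(Moments of one cycle) Assume $(A_1)$ and $(A_2)$. There are functions $H_1,H_2$, depending on $f$ and $h$, such that for bounded $\psi$ and $j=1,2$,*
$$\frac1{\mathcal T}\sum_{k\in\mathrm{cycle}}\mathbb E[W_k^j\psi(U_k)]=h^{-(j-1)d}\int K^j(u)H_j(u)\psi(u)f(x+hu)\,du.\tag{3}$$
*As $h\to0$, uniformly in $f$ and $|u|\le1$:*

1. $\mathcal T=h^{-d-3/4+o(1)}$ *and* $W_k\le h^{-d-o(1)}\mathbf 1_{\{|U_k|\le1\}}$.
2. *If $m=2$, then $H_j(u)$ stays between two positive constants. If $m=3$, then $H_j(u)\to1$.*
3. $\int u\,K(u)H_1(u)f(x+hu)\,du=O(h^2)$.

Now take $\beta_k=\gamma_k=1/k$ and $h_n=(c_0/n)^{1/(d+4)}$ with $c_0>0$. We consider two schedules.

- In the *fixed schedule*, $n$ is known and every cycle uses $h_n$. We set $a=0$.
- In the *running schedule*, a cycle beginning at time $k$ uses $h_k$, and $W_k=0$ before a sufficiently large fixed time. This rule does not depend on $n$. We set $a=1/(d+4)$.

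**Theorem 4.1.** *(Mean squared error) Under $(A_1)$, for either schedule and uniformly over $\mathcal P$, the two-state estimator has risk $O(n^{-4/(d+4)})$, and the three-state estimator satisfies*
$$\mathbb E\big[(r_{\varphi_n}(x)-r_\varphi(x))^2\big]\le(1+o(1))\left[\frac{L^2\mu(K)^2h_n^4}{(1-2a)^2}+\frac{\sigma^2R(K)}{(1+ad)f(x)\,nh_n^d}\right].\tag{4}$$

### 4.1. Weak pointwise convergence rate

The following theorem is the three-state counterpart of Theorem 3.2 of [13].

**Theorem 4.2.** *Assume $(A_1)$–$(A_3)$. Suppose also that $r_\varphi$ is twice differentiable at $x$, that $\sigma^2_\varphi$ is continuous at $x$, and that $\mathbb E[|\varphi(Y)|^3\mid X=y]$ is bounded on $\mathcal B$. For the three-state estimator with either schedule,*
$$\sqrt{nh_n^d}\,\big(r_{\varphi_n}(x)-r_\varphi(x)\big)\xrightarrow[n\to\infty]{\mathcal D}\mathcal N\left(\frac{\sqrt{c_0}\,\mu(K)\,\Delta r_\varphi(x)}{2d(1-2a)},\ \frac{R(K)\,\sigma_\varphi^2(x)}{(1+ad)f(x)}\right).$$

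*Remark 4.1.* With the stepsizes and bandwidths of the running schedule, the limit in [13] has the same variance, but its mean contains $\Delta r_\varphi+2\nabla r_\varphi\cdot\nabla f/f$ in place of $\Delta r_\varphi$. Theorem 4.2 does not require $f$ to be differentiable.

## 5. Conclusion

Over $\mathcal P$, nonrandom tuning cannot bring the semi-recursive estimator with nonnegative kernels to the accuracy of local linear regression. One extra bit restores the rate. A third state restores the constant when $n$ is known, and further states give no first-order gain.

The $o(1)$ terms in our construction decrease very slowly, so it establishes what is attainable and is not a recommendation for moderate samples. We have not determined the value of the two-state constant, and the lower bounds for one and two states do not cover signed kernels.

## 6. Proofs

We take $x=0$ and write $r=r_\varphi$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or the law in $\mathcal P$.

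We begin with the coupling inequality behind the two-state lower bound.

**Lemma 6.1.** *Let $(S_k)$ and $(S'_k)$ be Markov chains on $\{0,1\}$ with the same nonrandom initial state. Let $p_k(s)$ and $p'_k(s)$ be their probabilities of moving from $s$ at time $k-1$ to $1$ at time $k$. Suppose that, for some $\theta\le1/4$,*
$$|p_k(s)-p'_k(s)|\le\theta\min\{p_k(s),1-p_k(s)\}.$$
*Then the chains have a coupling with the following property. For any nonrandom $e_k\in\{0,1\}$ and $\kappa_k\ge0$, put*
$$\iota_k=\mathbf 1_{\{S_k=e_k\text{ or }S'_k=e_k\}},\qquad Z_k=\exp\Big(-\sum_{i<k}\kappa_i\iota_i\Big).$$
*For all $k$ and all $q\in(0,1)$,*
$$\mathbb E\big[Z_k\mathbf 1_{\{S_k\ne S'_k\}}\big]\le\frac{32\,\theta}{1-q}\,\big(\mathbb E[Z_k\iota_k]\big)^q.\tag{5}$$
*In particular, $\mathbb P[S_k\neq S'_k]\le64\theta$.*

*Proof.* Use common independent uniform variables $\xi_k$, and set $S_k=\mathbf 1_{\{\xi_k\le p_k(S_{k-1})\}}$ and $S'_k=\mathbf 1_{\{\xi_k\le p'_k(S'_{k-1})\}}$. Call $i$ a *reset to $e$* if $\xi_i$ sends both chains to $e$ from either state. Let $\pi_i^e$ be the probability of this event, and put $\pi_i=\pi_i^0+\pi_i^1$. Fix $k$, and write
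$$y=\mathbb E[Z_k\iota_k]\le1,\qquad\Pi_i=\prod_{j=i+1}^k(1-\pi_j).$$

If $S_k\ne S'_k$, there is a unique $i\le k$ such that the chains share a state $s$ at time $i-1$ and differ at times $i,\dots,k$. Let $e$ be the state at time $i$ of the chain that ends in $e_k$.

Fix $(s,e)$. A separation from $s$ at time $i$ has probability $|p_i(s)-p'_i(s)|$, and it determines the pair $(S_i,S'_i)$. Let $\mathcal A_i$ be the event that the chains, started from this pair, stay apart up to time $k$ and that the one started from $e$ ends in $e_k$. We take $\mathcal A_i$ empty if separation is impossible. This event depends only on $\xi_{i+1},\dots,\xi_k$, and it excludes resets at those times. Put
$$\Theta_i=\mathbb E\big[Z_i\mathbf 1_{\{S_{i-1}=S'_{i-1}=s\}}\big]\;\mathbb P[\mathcal A_i]\;e^{-\sum_{j=i}^{k-1}\kappa_j}\le\Pi_i.$$
Since $\iota_j=1$ whenever the chains differ, the pair $(s,e)$ contributes $\sum_i\Theta_i|p_i(s)-p'_i(s)|$ to the left side of (5).

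Suppose instead that both chains are in $s$ at time $i-1$ and that $\xi_i$ sends both to $e$. Let $b_i$ be the probability of this move. On $\mathcal A_i$, the chain that ended in $e_k$ follows the same path as before. Hence $\iota_k=1$ and $Z_k\ge Z_i\exp(-\sum_{j=i}^{k-1}\kappa_j)$. If moreover $i$ is a reset to $e$, then it is the last reset up to time $k$, so these smaller events are disjoint for different $i$. Therefore
$$\Theta_ib_i\le y\quad\text{for each }i,\qquad\sum_i\Theta_i\pi_i^e\le y.$$

Let $t$ and $t^*$ be the probabilities that the first chain moves to $e$ at time $i$ from $s$ and from $1-s$, respectively. By hypothesis,
$$b_i\ge(1-\theta)t,\qquad\pi_i^e\ge(1-\theta)\min(t,t^*),\qquad\pi_i\ge(1-\theta)(1-\max(t,t^*)).$$
Considering the cases $t\le t^*$ and $t>t^*$, we get
$$|p_i(s)-p'_i(s)|\le2\theta\,t(1-t)\le2\theta\big[\min(t,t^*)+t(1-\max(t,t^*))\big]\le4\theta(\pi_i^e+\pi_ib_i).$$
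The contribution of $(s,e)$ is thus at most
$$4\theta\Big[y+\sum_i\pi_i\min(y,\Pi_i)\Big]\le4\theta y^q\Big[1+\sum_i\pi_i\Pi_i^{1-q}\Big].$$
Since $(1-q)\pi_i\Pi_i^{1-q}\le\Pi_i^{1-q}-\Pi_{i-1}^{1-q}$, the last sum is at most $1/(1-q)$. Summing over the four pairs $(s,e)$ gives (5). $\square$

*Proof.* (Proposition 3.1)

Put $h=h_n^*$, $U_k=X_k/h$, $N=n\underline fh^d$ and $\mu=d/(d+4)$. Direct computation gives
$$\mu(K_E)=\mu,\qquad R(K_E)=k_d(1-\mu),\qquad\mathcal R_n^*=\mu L^2h^4=\frac{\sigma^2k_d}N.\tag{6}$$
With independent $\mathcal N(0,\sigma^2)$ errors, the risk of a linear estimator is
$$\mathbb E\Big[\Big(\sum_kl_kr(X_k)-r(0)\Big)^2+\sigma^2\sum_kl_k^2\Big].\tag{7}$$
Take $X$ uniform on $\mathcal B$ and $r(y)=L(h^2-|y|^2)_+$. This law belongs to $\mathcal P$ for large $n$. Minimizing over $(l_k)$ and applying Jensen's inequality bounds (7) below by
$$\mathbb E\Big[\frac{L^2h^4}{1+\sigma^{-2}\sum_kr(X_k)^2}\Big]\ge\frac{L^2h^4}{1+(1-\mu)/\mu}=\mathcal R_n^*.\qquad\square$$

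*Proof.* (Proposition 4.1)

The numbers $e^\ell$, $J$ and $\max_{\mathcal Z}1/\nu$ are all $h^{-o(1)}$. A test therefore has length $h^{-d-o(1)}$, which is negligible compared with every $T_z$. Consequently,
$$\mathcal T\sim T^*\delta^{-d}V,\qquad\text{where }V=\int e^{-|z|}dz\ \text{ if }m=2,\qquad V=v_d\epsilon^d\ \text{ if }m=3.$$
Part 1 follows.

Put $P_z=\mathbb P[I_z=1]$. Each verdict is independent of the observations that it weights, so (3) holds with
$$H_j(u)=\frac{T^*}{\mathcal T}\sum_{z\in\mathcal Z}P_z\Big(\frac{T^*}{T_z}\Big)^{j-1}e^{jz\cdot u}=(1+o(1))\frac{\delta^d}V\sum_{z\in\mathcal Z}P_z\,\nu(z)^{1-j}e^{jz\cdot u}.\tag{8}$$

Define
$$G(z)=\int K_z(u)f(hu)\,du,\qquad A(g)=(1-\lambda g/T)^T\quad(0\le g\le T/\lambda).$$
A slot with kernel $K_z$ is quiet with probability $A(G(z))$. As $K$ is radial and $c\le f\le C$ near $0$,
$$ce^{c|z|}\le G(z)\le Ce^{|z|}.\tag{9}$$
For $m=3$, put $A_*=A(\Lambda_*G(0))$. One round changes the probability $p$ of verdict $1$ into $(p+(1-p)A)(1-A_*)$, with $A=A(G(z))$. Hence $P_z=\chi(G(z))$, where
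$$\chi(g)=A(g)(1-A_*)\sum_{i=0}^{J-1}\big[(1-A(g))(1-A_*)\big]^i.\tag{10}$$
For $m=2$, the same formula holds with $J=1$ and $A_*=0$. In both cases the function $\chi$ does not depend on $z$.

**Part 2 for $m=2$.** We have $P_z\le e^{-G(z)}$ for all $z$, and $P_z\ge c$ for $|z|\le1$. The claim follows from (8) and (9).

**Part 2 for $m=3$.** Since $\ell e^\ell h^\alpha\to0$ and $\ell^2e^{2\ell}/T\to0$, we have, uniformly in $|z|\le\ell$,
$$\ln\frac{A(G(z))}{A_*}=-\ell f(0)\big(\Lambda(z)-\Lambda_*\big)+o(1).$$
The function $\Lambda(z)=\int K(u)\cosh(|z|u_1)\,du$ is a power series in $|z|^2$ with positive coefficients. Thus $\Lambda(z)-\Lambda_*$ has the sign of $|z|^2-\epsilon^2$, and its modulus is at least $c\,\big||z|^2-\epsilon^2\big|$. Moreover, $e^{-C\ell}\le A_*\le e^{-c\ell}$, so $A_*\to0$ and $JA_*\to\infty$. We split (8) into three regions.

- If $|z|\le\epsilon-\epsilon^2$, then $A_*/A(G(z))\le2e^{-c\ell^{1/4}}$. Summing the geometric series in (10) gives $P_z\to1$ uniformly. This region contributes $1+o(1)$.
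- The shell $\epsilon-\epsilon^2<|z|\le\epsilon+\epsilon^2$ contributes $O(\epsilon)$.
- If $|z|>\epsilon+\epsilon^2$, then $|z|^2-\epsilon^2\ge\epsilon^2|z|$, and so $P_z\le A(G(z))/A_*\le2e^{-c\sqrt\ell\,|z|}$. This region contributes $O(\epsilon^{-d}\ell^{3d}e^{-c\ell^{1/4}})=o(1)$.

**Part 3.** For $|z|\le\ell$, set $F(z)=-\int_{G(z)}^{T/\lambda}\chi(g)\,dg$. Since $\nabla G(z)=\int uK_z(u)f(hu)\,du$,
$$\int uK(u)H_1(u)f(hu)\,du=\frac{T^*}{\mathcal T}\sum_{z\in\mathcal Z}\chi(G(z))\nabla G(z)=\frac{T^*}{\mathcal T}\sum_{z\in\mathcal Z}\nabla F(z).\tag{11}$$

We have $0\le\chi(g)\le Je^{-g}$, and every partial derivative of $G$ is bounded in modulus by $G$. Thus $|F|+|\nabla F|\le CJ(1+G)e^{-G}$. On $\ell/2\le|z|\le\ell$, this is smaller than every power of $h=e^{-\ell^2}$, by (9). Choose a fixed smooth function $\vartheta$ that equals $1$ on $\{|z|\le1/2\}$ and has compact support in the open unit ball. We may then replace $F$ in (11) by $\widetilde F(z)=\vartheta(z/\ell)F(z)$, with an error $O(h^2)$.

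The bounds $|A^{(i)}|\le\lambda^i$ and (10) give $|\chi^{(i)}|\le J(J\lambda)^i$. Hence each partial derivative of $\widetilde F$ of fixed order has $L^1$ norm at most $h^{-o(1)}$. We apply the Poisson summation formula to $\nabla\widetilde F$. The zero frequency contributes $\int\nabla\widetilde F=0$. Integrating by parts $6d$ times at the other frequencies yields
$$\Big|\delta^d\sum_{z\in\delta\mathbb Z^d}\nabla\widetilde F(z)\Big|\le h^{-o(1)}\sum_{k\in\mathbb Z^d\setminus\{0\}}\Big(\frac\delta{|k|}\Big)^{6d}=h^{3-o(1)}.$$
Since $T^*/\mathcal T\le\delta^dh^{-o(1)}$, the expression (11) is $O(h^2)$. $\square$

*Proof.* (Theorems 4.1 and 4.2)

Let $\tilde h_k$ be the bandwidth in use at time $k$. By Proposition 4.1, every cycle begun by time $n$ has length at most $nh_n^{13/4-o(1)}$. In particular $\tilde h_n\sim h_n$, and
$$\frac1n\sum_{k\le n}\tilde h_k^2\sim\frac{h_n^2}{1-2a},\qquad\frac1n\sum_{k\le n}\tilde h_k^{-d}\sim\frac{h_n^{-d}}{1+ad}.\tag{12}$$

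Let $|\psi(y)|\le C|y|^i$ on $\mathcal B$, with $i\in\{0,1\}$, and let $j\in\{1,2\}$. In a cycle with bandwidth $h$, the number of indices with $|U_k|\le1$ is binomial, with mean of order $\mathcal Th^d\ge1$. Hence
$$\Big\|\sum_{k\in\mathrm{cycle}}W_k^j|\psi(X_k)|\Big\|_4\le\mathcal T\,h^{i-(j-1)d-o(1)}.$$
Different cycles are independent, and independent centred variables satisfy $\|\sum V_p\|_4^2\le C\sum\|V_p\|_4^2$. Let $n'$ be the end of the last complete cycle. Using (12) and the bound on the cycle lengths, and bounding the incomplete cycle separately, we obtain
$$\Big\|\frac1n\sum_{k\le n}W_k^j\psi(X_k)-\frac1n\sum_{k\le n'}\mathbb E[W_k^j\psi(X_k)]\Big\|_4=O\big(h_n^{i-(j-1)d+3/2}\big).\tag{13}$$

When $f_n>0$, we have $r_{\varphi_n}(0)-r(0)=(\mathsf B_n+\mathsf N_n)/f_n$, where
$$\mathsf B_n=\frac1n\sum_{k\le n}W_k\big(r(X_k)-r(0)\big),\qquad\mathsf N_n=\frac1n\sum_{k\le n}W_k\big(\varphi(Y_k)-r(X_k)\big).$$
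By (13), there are nonrandom numbers $\mathsf f_n$ and $\mathsf b_n$ such that
$$\|f_n-\mathsf f_n\|_4=O(h_n^{3/2}),\qquad\|\mathsf B_n-\mathsf b_n\|_4=O(h_n^{5/2}).$$

Let $m=3$. By Proposition 4.1, $\mathsf f_n=f(0)+o(1)$. By part 3 of that proposition, the linear term of $r$ contributes $O(n^{-1}\sum\tilde h_k^3)=o(h_n^2)$ to $\mathsf b_n$. Hence $(A_3)$, (3), (12) and (13) give
$$|\mathsf b_n|\le(1+o(1))\frac{f(0)L\mu(K)h_n^2}{1-2a},\qquad\mathbb E[\mathsf N_n^2]\le(1+o(1))\frac{\sigma^2f(0)R(K)}{(1+ad)nh_n^d}.$$
The variable $\mathsf N_n$ is centred given $(X_k,\zeta_k)_k$, so it is orthogonal to $\mathsf B_n$.

The event $|f_n-\mathsf f_n|>h_n^{1/4}$ has probability $O(h_n^5)$. The conditional risk given $(X_k,\zeta_k)_k$ is always bounded, because the estimate is either zero or a convex combination of responses with $X_k\in\mathcal B$. This event therefore contributes $o(h_n^4)$ to the risk, and (4) follows. For $m=2$, we have $\mathsf f_n\ge c$ and the same bounds hold up to constant factors. This proves Theorem 4.1.

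Under the assumptions of Theorem 4.2, Taylor's formula and the radial symmetry of $K$ give
$$h_n^{-2}\,\mathsf b_n\to\frac{f(0)\mu(K)\Delta r(0)}{2d(1-2a)}.$$
Given $(X_k,\zeta_k)_k$, the variable $\sqrt{nh_n^d}\,\mathsf N_n$ is a sum of independent centred terms. By (13) with $j=2$ and $\psi=\sigma_\varphi^2$, its conditional variance tends in probability to $f(0)\sigma^2_\varphi(0)R(K)/(1+ad)$. The sum of the conditional third absolute moments is at most
$$C\sqrt{\frac{h_n^d}n}\,\max_{k\le n}W_k\cdot\frac{h_n^d}n\sum_{k\le n}W_k^2=O_{\mathbb P}(h_n^{2-o(1)}).$$
Lyapunov's theorem, applied conditionally, and Slutsky's lemma complete the proof. $\square$

*Proof.* (Theorem 3.1, upper bounds and the case $m\ge3$)

For $m=1$, average the responses with $|X_k|\le b_n$, where $b_n=n^{-1/(d+2+2\alpha)}$. Given their number, these responses are independent, with bounded variance and mean $r(0)+O(b_n^{1+\alpha})$. The risk is therefore $O(b_n^{2+2\alpha}+(nb_n^d)^{-1})=O(b_n^{2+2\alpha})$.

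For $m=2$, the upper bound is part of Theorem 4.1.

For $m\ge3$, take $K=K_E$, $h_n=h_n^*$ and the fixed schedule. By (6), the right side of (4) is at most $(1+o(1))\mathcal R_n^*$. Proposition 3.1 gives the reverse inequality. $\square$

For the two remaining lower bounds, we absorb the nonrandom factors $\beta_k\prod_{k<j\le n}(1-\beta_j)$ into $w_k$. The weights of the estimator become
$$l_k=W_k/D,\qquad W_k=w_k(S_k,X_k)\ge0,$$
where $D\in(0,\infty]$ is a function of $(X_i,\zeta_i)_{i\le n}$ and $D=\infty$ corresponds to a zero denominator. No other property of $D$ is used. The errors are $\mathcal N(0,\sigma^2)$, so the risk is given by (7). In both proofs $\sum l_k\to1$ in probability, so the event $D=\infty$ is negligible. A prime marks a quantity computed under a second design.

*Proof.* (Theorem 3.1, lower bound for $m=1$)

Suppose that, along a subsequence, the maximal risk is $\varepsilon_n^2$ with $\varepsilon_n=o(b_n^{1+\alpha})$. Apply (7) to the regression functions $B$, $By_j$ and $L|y|^2$. For every design on $\mathcal B$ satisfying $(A_2)$, the quantities
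$$\sum l_k-1,\qquad\sum l_kX_k,\qquad\sum l_k|X_k|^2,\qquad\Big(\sum l_k^2\Big)^{1/2}\tag{14}$$
are $O_{\mathbb P}(\varepsilon_n)$.

Let the $X_k$ be uniform on $\mathcal B$, and let $t(y)$ be one of the $2d$ functions $\pm y_j$. For a small constant $\rho>0$, mark each index $k$ independently with probability $\rho\,t(X_k)_+^\alpha$. Put $X'_k=-X_k$ for marked indices and $X_k'=X_k$ for the others. The density of $X'_k$ on $\mathcal B$ is $\underline f(1-\rho t_+^\alpha+\rho t_-^\alpha)$, which satisfies $(A_2)$.

Given the primed sample, $k$ is marked with probability at most $\rho|X'_k|^\alpha$. By (14) and Hölder's inequality, $\sum l'_k|X'_k|^\alpha=o_{\mathbb P}(1)$. Hence the marked indices carry total primed weight $o_{\mathbb P}(1)$. Since $W_k=W'_k$ for unmarked indices,
$$1+o_{\mathbb P}(1)=\sum_{\text{unmarked}}l'_k\le\frac D{D'}\sum_kl_k,$$
so $D'/D=O_{\mathbb P}(1)$. Moreover,
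$$\sum_kW_kt(X_k)-\sum_kW'_kt(X'_k)=\sum_{\text{marked}}(W_k+W'_k)\,t(X_k),$$
and all terms on the right are nonnegative. Dividing by $D$ and using (14) gives $\sum_{\text{marked}}l_kt(X_k)=O_{\mathbb P}(\varepsilon_n)$.

Given the unprimed sample, this last sum has mean $\rho\sum l_kt(X_k)_+^{1+\alpha}$ and variance at most $C\sum l_k^2$. By Chebyshev's inequality, its conditional mean is also $O_{\mathbb P}(\varepsilon_n)$. Summing over the choices of $t$ yields $\sum l_k|X_k|^{1+\alpha}=O_{\mathbb P}(\varepsilon_n)$. Since $nb_n^d=b_n^{-2-2\alpha}$,
$$\sum l_k\le\Big(\#\{k:|X_k|\le b_n\}\sum l_k^2\Big)^{1/2}+b_n^{-1-\alpha}\sum l_k|X_k|^{1+\alpha}=O_{\mathbb P}(\varepsilon_nb_n^{-1-\alpha})=o_{\mathbb P}(1).$$
This contradicts (14). $\square$

*Proof.* (Theorem 3.1, lower bound for $m=2$)

Suppose that, along a subsequence, two-state estimators have maximal risk at most $(1+o(1))\mathcal R_n^*$. We show that they must react to a small tilt of the design more strongly than Lemma 6.1 allows.

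We keep the notation of (6), so that $N\asymp h^{-4}$, and write $K=K_E$. Put
$$g(u)=u_1(1-|u|^2)_+,\qquad\theta=Bh^\alpha/\underline f,\qquad\Gamma(w,u)=(w-K(u))^2+w(|u|^2-1)_+.$$
The two designs have densities $\underline f$ and $\underline f(1+\theta g(\cdot/h))$ on $\mathcal B$. Both satisfy $(A_2)$. Note that $\theta\to0$, that $h=O(\theta)$, and that $\Gamma\ge0$ for $w\ge0$.

**Step 1: The weights are close to $K$ and are balanced.** Rescale $D$ so that $\omega_k:=Nl_k=W_k/D$, and set
$$M_0=\frac1N\sum\omega_k,\qquad M_1=\frac1N\sum\omega_kU_{k,1},\qquad M_2=\frac1N\sum\omega_k|U_k|^2.$$
The risk at $r=B$ gives $\mathbb E[(M_0-1)^2]\to0$. Averaging (7) over $r(y)=L|y|^2\pm By_1$ and dividing by $\mathcal R_n^*$ gives
$$\mathbb E\Big[\frac{M_2^2}\mu+\frac{B^2M_1^2}{\mu L^2h^2}+\frac1{k_dN}\sum\omega_k^2\Big]\le1+o(1).$$
We use $M_2^2/\mu\ge2M_2-\mu$ and the identity
$$2w|u|^2+\frac{w^2}{k_d}=2w-\frac{K^2(u)}{k_d}+\frac{(w-K(u))^2}{k_d}+2w(|u|^2-1)_+.$$
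By (6), $\mathbb E\big[2M_0-\mu-(k_dN)^{-1}\sum K^2(U_k)\big]\to1$. All the remaining terms are nonnegative. Hence, under both designs,
$$\frac1N\sum\Gamma(\omega_k,U_k)=o_{\mathbb P}(1),\qquad M_1=o_{\mathbb P}(h).\tag{15}$$

**Step 2: Coupling and a common nonrandom scale.** Under each design, the states form a Markov chain. Since $|g|\le1$ and $\int g=0$, the two chains satisfy the hypothesis of Lemma 6.1. Couple them as in that lemma. Then draw the remaining variables of each experiment from their conditional law given its path of states.

Let $v$ be the volume of $\{|u|\le1/2\}$. For an interval $I$, define
$$\widehat F(I)=\frac1{Nv}\#\{k:|U_k|\le1/2,\ W_k/K(U_k)\in I\}.$$
Let $F_k(s,\cdot)$ be the law of $w_k(s,hU)/K(U)$ for $U$ uniform on that ball. For any nonrandom intervals $I=I_n$,
$$\widehat F(I)=\frac1n\sum F_k(S_k,I)+o_{\mathbb P}(1),\qquad\widehat F'(I)=\frac1n\sum F_k(S'_k,I)+o_{\mathbb P}(1).\tag{16}$$
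Indeed, the martingale errors have variance $O(1/N)$, and the tilt adds $O(\theta)$. Since $\mathbb P[S_k\ne S'_k]\le64\theta$, it follows that $\widehat F(I)-\widehat F'(I)=o_{\mathbb P}(1)$.

The total masses of $\widehat F$ and $\widehat F'$ tend to $1$ in probability. By (15), there is a nonrandom $\varepsilon\to0$ such that, with $I_D=[(1-\varepsilon)D,(1+\varepsilon)D]$, both $\widehat F(I_D)$ and $\widehat F'(I_{D'})$ tend to $1$ in probability.

The nonrandom measure $n^{-1}\sum_k(F_k(0,\cdot)+F_k(1,\cdot))$ has mass $2$. Removing its three quartiles leaves at most four intervals, each of mass at most $1/2$. By (16), each of them has $\widehat F$-mass at most $1/2+o_{\mathbb P}(1)$. So $I_D$ contains a quartile with probability tending to one. Hence there is a nonrandom $t=t_n>0$ with $\mathbb P[t\in I_D]\ge1/4$ for large $n$.

On the event $t\in I_D$, the interval $I=[(1-3\varepsilon)t,(1+3\varepsilon)t]$ contains $I_D$, so $\widehat F'(I)=1+o_{\mathbb P}(1)$. Outside an event of vanishing probability, $I$ must then meet $I_{D'}$, and so both $D/t$ and $D'/t$ are $1+O(\varepsilon)$.

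Divide $w_k$, $D$ and $D'$ by $t$. For $D\le2$,
$$\Gamma(W_k,U_k)\le8\,\Gamma(\omega_k,U_k)+2(D-1)^2K^2(U_k).$$
By (15), there are therefore a nonrandom positive $\eta\to0$ and events $\mathcal E$ of probability at least $1/5$ on which, in both experiments,
$$\frac1N\sum\Gamma(W_k,U_k)\le\eta,\qquad\Big|\frac1N\sum W_kU_{k,1}\Big|\le\eta h.\tag{17}$$

**Step 3: The states must compensate for the tilt.** Put $\tilde w_k(s,u)=w_k(s,hu)$ if $\Gamma(w_k(s,hu),u)\le\eta N$, and $\tilde w_k(s,u)=K(u)$ otherwise. On $\mathcal E$, this truncation changes no observed weight. With integrals over $h^{-1}\mathcal B$, which has volume $n/N$, define
$$c_k(s)=\int\Gamma(\tilde w_k(s,u),u)\,du\le\eta n,\qquad\mathsf m_k(s)=\int\tilde w_k(s,u)\,u_1\,du.$$

In either experiment, $V_k=\Gamma(\tilde w_k(S_k,U_k),U_k)/(\eta N)$ lies in $[0,1]$. Its mean given the past of that experiment is at least $c_k(S_k)/(2\eta n)$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
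$$\mathbb E\exp\Big(\sum_k\frac{c_k(S_k)}{4\eta n}-\sum_kV_k\Big)\le1.$$
On $\mathcal E$ we have $\sum V_k\le1$. Thus the part of $\mathcal E$ where $n^{-1}\sum c_k(S_k)>20\eta$ has probability at most $e^{-4}$. After removing this part for both experiments, we have $\mathbb P[\mathcal E]\ge1/7$ and, on $\mathcal E$,
$$\frac1n\sum c_k(S_k)\le20\eta,\qquad\frac1n\sum c_k(S'_k)\le20\eta.\tag{18}$$

In either experiment, subtract from each term of $N^{-1}\sum\tilde w_k(S_k,U_k)U_{k,1}$ its conditional mean. Because $|u|\le C/h$, the resulting martingale has predictable variation at most
$$\frac CN\Big(1+\frac1{nh^2}\sum c_k(S_k)\Big).$$
On $\mathcal E$, this is at most $C(h^4+\eta h^2)=o(h^2)$. Stop the martingale before its variation exceeds this bound. Chebyshev's inequality then shows that it is $o_{\mathbb P}(h)$ on $\mathcal E$. By (17), on $\mathcal E$,
$$\frac1n\sum\mathsf m_k(S_k)=o_{\mathbb P}(h),\qquad\frac1n\sum\mathsf m_k(S'_k)+\frac\theta n\sum\int\tilde w_k(S'_k,u)u_1g(u)\,du=o_{\mathbb P}(h).$$
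By (18) and the Cauchy–Schwarz inequality, the average of the last integrals is $c_*+O(\sqrt\eta)$, where $c_*=\int K(u)u_1g(u)\,du>0$. Since $h=O(\theta)$,
$$Q:=\frac1n\sum\big(\mathsf m_k(S_k)-\mathsf m_k(S'_k)\big)=\theta\,(c_*+o_{\mathbb P}(1))\quad\text{on }\mathcal E.\tag{19}$$

**Step 4: Two states cannot compensate.** Recall that $\int K(u)u_1\,du=0$ and $\tilde w_k\ge0$. Splitting the integral at $|u|=R\ge2$ gives
$$|\mathsf m_k(s)|\le CR^{1+d/2}c_k(s)^{1/2}+CR^{-1}c_k(s).$$
Take $R=2\max\{1,c_k(s)^{1/(d+4)}\}$ and put $q=(d+3)/(d+4)$. Then
$$|\mathsf m_k(s)|\le C\big(c_k(s)^{1/2}+c_k(s)^q\big).\tag{20}$$

In Lemma 6.1, let $e_k$ be a state that maximizes $c_k(\cdot)$, and put
$$\bar c_k=c_k(e_k),\qquad\kappa_k=\frac{\bar c_k}{\eta n}\in[0,1],\qquad y_k=\mathbb E[Z_k\iota_k].$$
As $\bar c_k\iota_k\le c_k(S_k)+c_k(S'_k)$, the bounds (18) give $Z_k\ge e^{-40}$ on $\mathcal E$. Also $\kappa_k\iota_kZ_k\le2(Z_k-Z_{k+1})$. Summing over $k$ and taking expectations yields
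$$\frac1n\sum\bar c_ky_k\le2\eta.$$
We now combine (20), the inequality (5) with the exponents $1/2$ and $q$, and Jensen's inequality:
$$\begin{aligned}\mathbb E[|Q|\mathbf 1_{\mathcal E}]&\le\frac Cn\sum\big(\bar c_k^{1/2}+\bar c_k^{\,q}\big)\,\mathbb E\big[Z_k\mathbf 1_{\{S_k\ne S'_k\}}\big]\\&\le\frac{C\theta}n\sum\big[(\bar c_ky_k)^{1/2}+(\bar c_ky_k)^q\big]\le C\theta\,(\eta^{1/2}+\eta^q)=o(\theta).\end{aligned}$$
Since $\mathbb P[\mathcal E]\ge1/7$, this contradicts (19). Hence $\liminf\mathcal R_n(2)/\mathcal R_n^*>1$. $\square$
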